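# Lower Bounds for Minimum-Density Junction Trees in Non-Uniform Buy-at-Bulk Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the step of the junction-tree method that decides which pairs to connect next. For non-uniform buy-at-bulk network design with $h$ pairs, edge costs and arbitrary demands, Chekuri, Hajiaghayi, Kortsarz and Salavatipour (FOCS '06) gave an $O(\log^2 h)$-approximation for finding a junction tree of least cost per pair. We show that the exponent 2 is optimal: for every $\epsilon>0$, there is no $O(\log^{2-\epsilon}h)$-approximation unless NP has quasi-polynomial time algorithms. We also show, unconditionally, that their LP relaxation has integrality gap $\Theta(\log^2 h)$. Both results extend to the density version of the multicommodity problem, where no junction is required. Under the same complexity assumption, that version is therefore harder to approximate than the multicommodity problem itself. Our instances use demands that are quasi-polynomial in $h$.

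## 1 Introduction

In buy-at-bulk network design, a link becomes cheaper per unit as more traffic is sent over it, so it pays to make demands share links. In the non-uniform problem every link has its own price function. Up to a constant factor in the objective, the problem has the following two-cost form [4].

The input is an undirected graph $G=(V,E)$ with a cost $c_e\ge0$ and a length $\ell_e\ge 0$ on each edge, and a list $\mathcal T$ of $h$ pairs $s_it_i$ with demands $d_i>0$. A *partial solution* is a nonempty sublist $\mathcal T'$ together with an edge set $E'$ that connects its pairs. Its cost is

$$c(E')+\sum_{s_it_i\in\mathcal T'}d_i\cdot\ell_{E'}(s_i,t_i),$$

where $\ell_{E'}$ is distance in $(V,E')$. The two terms are the *fixed* and the *incremental* cost. The *density* is the cost divided by $|\mathcal T'|$. The problem MC-BB asks for a cheapest solution with $\mathcal T'=\mathcal T$, and den-MC-BB asks for a partial solution of least density. Their single-source versions are SS-BB and den-SS-BB.

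The first poly-logarithmic approximation for MC-BB, due to Chekuri, Hajiaghayi, Kortsarz and Salavatipour [4], repeatedly buys a *junction tree* of low density. This is a tree $T$ with a root $o$ that contains the ends of the pairs in some $\mathcal T'$ and routes all of them through $o$, at cost

$$c(T)+\sum_{s_it_i\in\mathcal T'}d_i\cdot\big(\ell_T(s_i,o)+\ell_T(o,t_i)\big).$$

For arbitrary demands, the main subroutine of [4] finds a junction tree whose density is within $O(\log^2h)$ of the minimum. One logarithm comes from the integrality gap for SS-BB. The other comes from sorting the pairs into buckets by their LP values and keeping a single bucket.

The second loss looks avoidable, and it is suggested in [4] that den-SS-BB may have an $O(\log h)$-approximation. Moreover, MC-BB itself is now known to have an $O(\log h)$-approximation [11]. We show that for junction trees both logarithms are needed.

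**Theorem 1.1** *Consider the minimum-density junction tree problem, with or without a prescribed root, and den-MC-BB, both with arbitrary demands.*

1. *For every $\epsilon>0$, neither problem has an $O(\log^{2-\epsilon}h)$-approximation in quasi-polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,m})$.*
2. *Neither problem has an $o(\log^2h/(\log\log h)^8)$-approximation in polynomial time, unless $\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{DTIME}(2^{m^\eta})$.*

For the LP relaxations, which are stated in Section 2, we obtain the exact order without any complexity assumption.

**Theorem 1.2** *With arbitrary demands, the junction-tree relaxation of [4] and the corresponding relaxation of den-MC-BB both have integrality gap $\Theta(\log^2h)$.*

The upper bounds here follow from [4] and [11]; the lower bounds are new. All our instances have edge costs only, and in both theorems the demands are integers of value at most $2^{O(\log^2h\log\log h)}$. Comparing Theorem 1.1 with [11] shows that choosing the best pairs to connect is harder than connecting all of them.

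**Corollary 1.3** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,m})$, the best polynomial-time approximation ratio for den-MC-BB is $\log^{2-o(1)}h$, while that for MC-BB is $O(\log h)$.*

**Related Work:** Meyerson, Munagala and Plotkin [15] gave an $O(\log h)$-approximation for SS-BB, and Chekuri, Khanna and Naor [7] proved the same bound relative to an LP. For MC-BB, the first non-trivial ratio is due to Charikar and Karagiozova [3]. The junction-tree method gave $O(\log^4h)$ [4], and Kortsarz and Nutov [13] saved a logarithm for polynomially bounded demands. The same bucketing step appears in work on hop-constrained and length-constrained network design [5, 6].

The closest earlier work is by Gholami and Hajiaghayi [11]. They give an $O(\log h)$-approximation for MC-BB relative to its natural LP, and an $\Omega(\log h)$ integrality gap that holds already for SS-BB. Their example supplies one of the two factors in Theorem 1.2.

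On the hardness side, Andrews [1] proved a bound of $\Omega(\log^{1/2-\epsilon}|V|)$ for MC-BB, and Chuzhoy et al. [8] proved $\Omega(\log\log |V|)$ for SS-BB. A lower bound for MC-BB passes to den-MC-BB through the greedy algorithm only after division by $\log h$, so it cannot yield our results. We know of no earlier superlogarithmic hardness or integrality gap for either density problem.

Several of our tools are borrowed. The use of geometrically growing lengths and demands to impose priorities follows [8]. Our set system is a standard partition system in the style of Lund and Yannakakis [14] and Feige [10]. Recursive composition, in which coverage decays as in a critical branching process, is the idea behind the Group Steiner Tree hardness of Halperin and Krauthgamer [12]. A related self-reduction for labeled paths is due to Couëtoux, Nakache and Vaxès [9].

### 1.1 Overview of Lower Bound Ideas

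We isolate the two logarithms in two combinatorial objects, each with $K$ levels.

A *carrier* is a graph with groups of vertices at $K$ scales. In the good case one path serves the groups at all scales. In the bad case an edge is useful at only a few scales. This accounts for the single-source loss.

A *pair system* is a ground set with $K$ nested partitions and a list of pairs of blocks. A pair is collected when both of its blocks contain a chosen element. In the good case each chosen element helps at all $K$ levels. In the bad case, a set that collects many pairs at one level is too thin or too redundant at most others. This accounts for the bucketing loss, and it depends on a pair needing both of its ends.

We take one copy of the carrier for each ground element and create a terminal for each combination of a group and a block. The danger is that terminals act as hubs between copies. We choose lengths so that a terminal can only afford hubs that give it no new access. The two gaps then multiply, giving about $K^2$ on an instance with $\log h$ close to $K$.

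For the integrality gap both objects are elementary. For hardness we build both from $K$-fold products of one set system. The main work is the analysis of the pair system, where a solution may use part of each block family in order to avoid overlaps. We charge the irregularity of such a solution to the variance of a bounded process, and its partial choices to an entropy that telescopes over the levels.

**Organization:** Section 2 states the relaxations and the known results that we use. Section 3 gives the product construction. Section 4 proves Theorem 1.2, and Section 5 proves Theorem 1.1. Section 6 shows that the junction tree lemma of [4] is also tight and lists open problems.

## 2 Preliminaries

A pair may be listed several times. Hanging each endpoint on its own leaf, by an edge of zero cost and zero length, makes all endpoints distinct without changing any optimum.

A junction tree costs at least as much as the partial solution with the same edges and pairs. Hence a lower bound on the density of partial solutions applies to junction trees with any root. The definition in [4] adds that the tree path of each pair contains the root. Our lower bounds hold with or without this condition.

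Let $\mathcal Q_i$ be the set of simple $s_i$–$t_i$ paths. The relaxation of den-MC-BB is

$$\text{LP-MCD}\qquad\min\ \sum_ec_ex(e)+\sum_id_i\sum_{p\in\mathcal Q_i}\ell(p)f_i(p)$$

$$\sum_iy_i=1,\qquad\sum_{p\in\mathcal Q_i}f_i(p)=y_i,\qquad\sum_{p\in\mathcal Q_i:\,e\in p}f_i(p)\le x(e),\qquad x,f,y\ge0 .$$

The relaxation LP-JT for junction trees rooted at $o$ has two flows of value $y_i$ for pair $i$, one from $s_i$ to $o$ and one from $t_i$ to $o$. Each is bounded by $x$ separately, and each pays its incremental cost. This is the relaxation of [4, Section 4.1], up to a factor 2 in the normalization.

**Proposition 2.1** *Both relaxations can be rounded in polynomial time with a loss of $O(\log^2h)$.*

**Proof.** For LP-JT this is the proof of [4, Theorem 4.2 and Corollary 4.3]. For LP-MCD we use the same bucketing, as anticipated in [4, Section 6].

Take a solution of value $v$. The pairs with $y_i\le1/(2h)$ have total $y$-value at most $1/2$. So for some $\theta$ there are $\Omega(1/(\theta\log h))$ pairs with $\theta<y_i\le2\theta$. Scale their flows to one unit and replace $x$ by $\min(1,x/\theta)$. This gives a fractional MC-BB solution for those pairs, of cost at most $v/\theta$. By [11, Theorem 1.1], one can find an integral solution within $O(\log h)$ of the fractional optimum. Its density is $O(v\log^2h)$. □

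A *Label Cover* instance consists of a bipartite graph, a left and a right label set, and a map $\varphi_e$ from left labels to right labels for each edge $e$. A labeling satisfies an edge if $\varphi_e$ sends its left label to its right label. We use the following form of the PCP and parallel repetition theorems [2, 16, 10].

**Theorem 2.2** *Given a 3SAT formula of size $m$ and $0<\delta<1/2$, one can construct in time $m^{O(\log(1/\delta))}$ a Label Cover instance on a biregular graph, with $\delta^{-O(1)}$ labels, such that the following holds. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\delta$ fraction of the edges.*

We may assume that the graph is regular with sides of equal size. To arrange this, replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph. A labeling of the copies gives a random labeling of the original with the same expected value, so the optimum is unchanged.

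Throughout, $K\ge2$ is an integer, $\log$ is to base 2, and $0\ln0=0$.

## 3 A product construction

### 3.1 Pair systems and carriers

A *pair system* of depth $K$ has three parts:

- a finite set $\Omega$;
- partitions $\mathcal P_1,\dots,\mathcal P_K$ of $\Omega$, each refining the previous one;
- a list $\Pi$ of triples $(j,A,B)$, where $A$ and $B$ are distinct blocks of $\mathcal P_j$.

For $X\subseteq\Omega$, let $\pi(X)$ be the number of triples in $\Pi$ whose two blocks both meet $X$. The system is *$\beta$-sparse* if $\pi(X)\le\beta|X|$ for all $X$.

A *carrier* of depth $K$ is a graph $\Gamma$ with, for each level $1\le s\le K$, a vertex set $R_s$ of *exits* and a disjoint vertex set of *centers*. We require two properties.

- **(C1)** For $s<K$, the set $R_{s+1}$ contains $R_s$ and all centers of level $s$.
- **(C2)** No component of $\Gamma-R_s$ contains two centers of level $s$.

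The centers of each level are partitioned into *groups*, and each group $\tau$ has a positive integer weight $w_\tau$. The total weight of all groups is $w(\Gamma)$.

An edge set $F$ *serves* a group $\tau$ of level $s$ if it contains a path from a vertex of $\tau$ to $R_s$. Let $\mathrm{val}(F)$ be the total weight of the groups that $F$ serves. The carrier is *$\beta$-sparse* if $\mathrm{val}(F)\le\beta|F|$ for all $F$.

### 3.2 The instance

Given a pair system, a carrier and a number $C>0$, we define a buy-at-bulk instance. Put $\Lambda=K^2$.

Take disjoint copies $\Gamma_\omega$ of $\Gamma$, one for each $\omega\in\Omega$. Their edges are *paid* edges, of cost $C$ and length 0. All other edges are *links*. A link has cost 0 and an integer *rank* $\rho$, and its length is $\Lambda^{\rho-K^2}$.

1. Add a root $o$. In each copy, join every $v\in R_K$ to $o$ by a link of rank $(s-1)K$, where $s$ is least with $v\in R_s$.
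2. For each group $\tau$ of level $s$, each $j$, and each $A\in\mathcal P_j$, add a vertex $[\tau,j,A]$. Join it to all vertices of $\tau$ in all copies $\Gamma_\omega$ with $\omega\in A$, by links of rank $sK-j$.
3. For each group $\tau$ of level $s$ and each $(j,A,B)\in\Pi$, create $w_\tau$ pairs with ends $[\tau,j,A]$ and $[\tau,j,B]$. These pairs have rank $\rho=sK-j$ and demand $\Lambda^{K^2-\rho}$.

There are $h=w(\Gamma)|\Pi|$ pairs, and the demands are integers of value at most $K^{2K^2}$. A pair pays at most 1 in incremental cost for a link whose rank is at most its own. It pays at least $\Lambda$ for any other link.

**Lemma 3.1** *If the pair system is $\beta_1$-sparse and the carrier is $\beta_2$-sparse, then every partial solution has density at least $\min\{K^2,\ C/(\beta_1\beta_2)\}$.*

**Proof.** Let $F_\omega$ be the set of edges bought in $\Gamma_\omega$. For a group $\tau$, let $X_\tau=\{\omega:F_\omega\text{ serves }\tau\}$. Call a pair of the solution *short* if its route uses no link of rank above its own.

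Consider a short pair with ends $[\tau,j,A]$ and $[\tau,j,B]$, where $\tau$ has level $s$. We claim that $A$ meets $X_\tau$. Let $W$ consist of

- the vertices $[\tau,j',A']$ with $j'\ge j$ and $A'\subseteq A$, and
- for each $\omega\in A$, the components of $\Gamma_\omega-R_s$ that contain a vertex of $\tau$.

We check that no link of rank at most $sK-j$ leaves $W$. The links at a vertex of the first kind all end in $W$. Now take a vertex $v$ of the second kind, in $\Gamma_\omega$. By (C1), links to the root of rank at most $sK-j$, and links to centers of levels below $s$, meet $\Gamma_\omega$ only in $R_s$. So a link of rank at most $sK-j$ at $v$ joins a center of level $s$ to a vertex $[\tau',j',A']$ with $j'\ge j$ and $\omega\in A'$. By (C2), $\tau'=\tau$. Since the partitions are nested, $A'\subseteq A$. Thus this link stays in $W$.

The route starts in $W$, and its other end $[\tau,j,B]$ is outside $W$. It therefore first leaves $W$ by a paid edge that enters $R_s$ in some $\Gamma_\omega$ with $\omega\in A$. The maximal run of paid edges ending there begins at a vertex of $\tau$. Hence $\omega\in X_\tau$, which proves the claim. By symmetry $B$ also meets $X_\tau$.

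The number of short pairs is therefore at most

$$\sum_\tau w_\tau\,\pi(X_\tau)\le\beta_1\sum_\tau w_\tau|X_\tau|=\beta_1\sum_\omega\mathrm{val}(F_\omega)\le\beta_1\beta_2\sum_\omega|F_\omega| .$$

So the fixed cost is at least $C/(\beta_1\beta_2)$ per short pair. Every other pair has incremental cost at least $\Lambda=K^2$. □

**Lemma 3.2** *Suppose that $\Gamma$ has a path $P$, with $|P|$ edges, that starts in $R_1$ and meets every group. For every $X$ with $\pi(X)>0$ there is a junction tree rooted at $o$ of density at most*

$$4+\frac{C\,|X|\,|P|}{w(\Gamma)\,\pi(X)} .$$

*In this tree, the path of every pair contains $o$.*

**Proof.** For each $\omega\in X$, buy the copy of $P$ in $\Gamma_\omega$ and the link of rank 0 from its first vertex to $o$. Whenever $A$ meets $X$, attach $[\tau,j,A]$ by one link to one of these paths. The result is a tree that contains both ends of $w(\Gamma)\pi(X)$ pairs.

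The two blocks of a pair are disjoint, so its ends hang from different copies and its path contains $o$. That path uses four links, none of rank above the rank of the pair. □

## 4 Integrality Gap of the Density Relaxations

### 4.1 Two elementary examples

Let $\Omega=\{0,1\}^K$, and let $\mathcal P_j$ group the strings by their first $j$ bits. For each ordered pair $(A,B)$ of distinct blocks of $\mathcal P_j$, put $2^{K-j}$ copies of $(j,A,B)$ in $\Pi$.

**Claim 4.1** *This pair system is $(4\cdot2^K)$-sparse.*

**Proof.** A set of $k$ strings meets at most $\min(k,2^j)$ blocks of $\mathcal P_j$. Hence

$$\frac{\pi(X)}{2^K}\le\sum_{j:\,2^j\le k}2^j+\sum_{j:\,2^j>k}\frac{k^2}{2^j}\le4k.\qquad\square$$

Our carrier is essentially the example of [11]. Let $\Gamma$ be the path on the vertices $0,1,\dots,K2^K$, and put $g_s=2^{K-s}$. The exits of level $s$ are the even multiples of $g_s$, and the centers are the odd multiples. Properties (C1) and (C2) are immediate.

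Split the $K2^{s-1}$ centers of level $s$ into groups of $K$ consecutive centers, and give each group weight $2g_s$. Each level has total weight $2^K$, so $w(\Gamma)=K2^K$.

**Claim 4.2** *This carrier is 9-sparse.*

**Proof.** It suffices to consider one subpath, with $a$ edges. It can serve groups of level $s$ only if $g_s\le a$. These groups occupy consecutive intervals of length $2Kg_s$, so the subpath meets at most $a/(2Kg_s)+2$ of them. Their total weight is at most $a/K+4g_s$. Summing over the levels with $g_s\le a$ gives at most $a+8a$. □

### 4.2 The fractional solution

**Proof of Theorem 1.2.** The upper bounds are Proposition 2.1. For the lower bounds, apply the construction of Section 3 to the two examples with $C=K^22^K$. Then $2^K\le h\le K2^{3K+1}$. By Lemma 3.1, every partial solution has density at least $K^2/36$.

Set $x(e)=2^{-K}/K$ on every edge. There are $K4^K$ paid edges, so the fixed cost is $C2^K$.

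Consider a vertex $[\tau,j,A]$, where $\tau$ has level $s$. For each $\omega\in A$ and each $v\in\tau$, take the path that enters $\Gamma_\omega$ at $v$, moves left to the exit $v-g_s$, and follows the link to $o$. These $K2^{K-j}$ paths are edge-disjoint. Sending $2^{-K}/K$ on each gives a flow of value $2^{-j}$. We may thus set $y_i=2^{-j}$ for every pair that comes from a triple $(j,A,B)$. The total is

$$Y=\sum_iy_i=K2^K\sum_{j=1}^K2^{K-j}\cdot2^j(2^j-1)\cdot2^{-j}\ \ge\ \tfrac12K^24^K .$$

Each flow path has two links, neither of rank above that of its pair. So the incremental cost is at most $4Y$. Dividing all variables by $Y$ gives a solution of LP-JT of value at most $4+C2^K/Y\le6$.

The two ends of a pair use disjoint sets of copies. Joining their paths at $o$ therefore gives a solution of LP-MCD with the same value. Both gaps are at least $K^2/216=\Omega(\log^2h)$. □

## 5 Hardness of Approximation

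Fix a 3SAT formula $\psi$ of size $m$. We build a carrier and a pair system in which, if $\psi$ is satisfiable, an integral solution is useful at all $K$ levels. If $\psi$ is unsatisfiable, the gain is only poly-logarithmic in $K$.

### 5.1 A set system

Expectations and variances of functions on $U$ refer to the uniform distribution. Sets with different indices are treated as different sets.

**Lemma 5.1** *In time $m^{O(\log K)}$ one can construct a set $U$ of size $n=Nr$, with $r\ge2$, and families $\mathcal S_1,\dots,\mathcal S_N$ of $r$-element subsets of $U$ with the following properties. Write $\mathcal S$ for the disjoint union of the families.*

1. *Each element lies in at least one set, and in sets of at most two families. The sets of one family cover at most $2r$ elements.*
2. *If $\psi$ is satisfiable, some choice of one set from each family partitions $U$.*
3. *Suppose that $\psi$ is unsatisfiable. Let $\alpha:\mathcal S\to\mathbb R_{\ge0}$ have sum at most $M$ on each family, and let $\Phi(u)=\sum_{S\ni u}\alpha_S$. Then*

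$$\frac1N\sum_S\alpha_S^2\le2\operatorname{Var}\Phi+\frac{M^2}{K^2}.$$

**Proof.** Apply Theorem 2.2 with $\delta=1/K^2$. Let the graph be $d$-regular, with $N/2$ vertices on each side. Identify the right labels with distinct nonzero vectors of $\mathbb F_2^g$, where $g\ge2$ and $2^g=K^{O(1)}$. Write $\chi_\xi(b)=(-1)^{\langle\xi,b\rangle}$.

Let $U$ consist of all $(e,\xi)$, where $e$ is an edge and $\xi\in\mathbb F_2^g$. Each vertex has a family, with one set for each of its labels. For a left vertex $x$ and a right vertex $y$, these sets are

$$S_{x,a}=\{(e,\xi):x\in e,\ \chi_\xi(\varphi_e(a))=1\},\qquad S_{y,b}=\{(e,\xi):y\in e,\ \chi_\xi(b)=-1\}.$$

Each has size $r=d2^{g-1}$, and $|U|=Nr$. For $e=xy$, the sets $S_{x,a}$ and $S_{y,\varphi_e(a)}$ partition the elements $(e,\xi)$. Properties 1 and 2 follow.

For property 3, fix $e=xy$. As a function of $\xi$, the value $\Phi(e,\xi)$ is a constant plus

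$$\frac12\sum_b\Big(\sum_{a:\,\varphi_e(a)=b}\alpha_{x,a}-\alpha_{y,b}\Big)\chi_\xi(b).$$

The functions $\xi\mapsto\chi_\xi(b)$ are orthonormal and have mean 0. So the variance over $\xi$ is at least

$$\frac14\Big(\sum_a\alpha_{x,a}^2+\sum_b\alpha_{y,b}^2-2\sum_a\alpha_{x,a}\alpha_{y,\varphi_e(a)}\Big).$$

Now average over $e$. By regularity, the first two sums together average to $\frac2N\sum_S\alpha_S^2$. The last sum averages to at most $M^2\delta$. To see this, label the vertices independently, using each label with probability at least its $\alpha$-value divided by $M$. Finally, $\operatorname{Var}\Phi$ is at least the average of these conditional variances. □

### 5.2 A hard carrier

For each $S\in\mathcal S$, form a path with $2r$ edges. For each $u\in S$ it has two consecutive edges, with colors $(u,0)$ and $(u,1)$, whose common vertex is a *center of color $u$*. Compose the paths of each family in parallel, and compose the $N$ resulting graphs in series. Call this two-terminal graph $B$, and orient it from source to sink.

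A simple source–sink path in $B$ has $2n$ edges and chooses one set from each family. Let $\Sigma=U\times\{0,1\}$ be the set of colors.

Let $\Gamma_0$ be a single edge. Obtain $\Gamma_s$ from $\Gamma_{s-1}$ by replacing each edge with a copy of $B$, respecting orientations. An edge of $\Gamma_s$ has a color in $\Sigma^s$: the color of the replaced edge, followed by its own color in $B$.

Our carrier is the undirected graph $\Gamma=\Gamma_K$. The centers of level $s$ are the centers created at step $s$, and $R_s$ consists of the other vertices of $\Gamma_s$. Property (C1) holds because $V(\Gamma_s)\subseteq R_{s+1}$. Property (C2) holds because both neighbors of a center in $\Gamma_s$ belong to $R_s$.

For $\sigma\in\Sigma^{s-1}$ and $u\in U$, the group $(\sigma,u)$ consists of the centers of color $u$ in the copies of $B$ that replace edges of color $\sigma$. It has weight $(2n)^{K-s}$. Thus $w(\Gamma)=K(2n)^K/2$.

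**Lemma 5.2** *If $\psi$ is satisfiable, then $\Gamma$ has a path with $(2n)^K$ edges that starts in $R_1$ and meets every group. Otherwise $\Gamma$ is $O(\log K)$-sparse.*

We first bound the number of colors on a few paths. Let $f_s(k)$ be the largest fraction of $\Sigma^s$ that occurs on $k$ simple source–sink paths of $\Gamma_s$, with repetitions allowed.

**Claim 5.3** *If $\psi$ is unsatisfiable, then $f_s(k)\le 2k/(k+1+s/20)$ for all $k\ge0$ and $0\le s\le K$.*

**Proof.** We use induction on $s$; the case $s=0$ is clear. For $s\ge1$, put $\theta=1+(s-1)/20$. The bound is trivial if $k=0$ or $k\ge\theta+1/20$. So we may assume that $1\le k\le2\theta$ and $k\le K^2/2$.

View $\Gamma_s$ as $B$ with each edge replaced by $\Gamma_{s-1}$. The $k$ paths induce $k$ paths of $B$. Let $\alpha_S$ count those that choose $S$, and let $\Phi(u)=\sum_{S\ni u}\alpha_S$. For $i\in\{0,1\}$, the colors that begin with $(u,i)$ come from $\Phi(u)$ paths of $\Gamma_{s-1}$. By induction, the fraction of colors that occur is at most $2\,\mathbb E[\Phi/(\Phi+\theta)]$.

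We have $\mathbb E\Phi=k$ and $\Phi\le2k$. Since $\alpha$ is integral, $\frac1N\sum_S\alpha_S^2\ge k$. Lemma 5.1 with $M=k$ now gives $\operatorname{Var}\Phi\ge k/4$. Take expectations in the identity

$$\frac{\Phi}{\Phi+\theta}=\frac{k}{k+\theta}+\frac{\theta(\Phi-k)}{(k+\theta)^2}-\frac{\theta(\Phi-k)^2}{(k+\theta)^2(\Phi+\theta)} .$$

Using $\Phi+\theta\le5\theta$, we obtain

$$\mathbb E\,\frac{\Phi}{\Phi+\theta}\le\frac{k}{k+\theta}-\frac{k}{20(k+\theta)^2}\le\frac{k}{k+\theta+1/20}.\qquad\square$$

**Proof of Lemma 5.2.** If $\psi$ is satisfiable, use the partition from Lemma 5.1 in every copy of $B$. The resulting path of $\Gamma_s$ has each color exactly once, for every $s$. Hence the path in $\Gamma$ meets every group.

Now let $\psi$ be unsatisfiable and let $F\subseteq E(\Gamma)$. Call an edge of $\Gamma_s$ *spanned* if $F$ joins its ends inside the subgraph of $\Gamma$ that replaced it. If $F$ serves the group $(\sigma,u)$ of level $s$, then some edge of $\Gamma_s$ of color $(\sigma,(u,0))$ or $(\sigma,(u,1))$ is spanned. Therefore

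$$\mathrm{val}(F)\le\sum_{s=1}^K(2n)^{K-s}\cdot\big|\{\text{colors of spanned edges of }\Gamma_s\}\big|. \tag{1}$$

For each spanned edge of $\Gamma_s$ with $s<K$, fix a simple source–sink path of spanned edges in the copy of $B$ that replaces it. Call the edges of this path its *heirs*. A spanned edge that is not an heir is a *founder*. Following heirs, every spanned edge descends from exactly one founder, possibly itself.

A founder in $\Gamma_s$ has $(2n)^{K-s}$ descendants in $F$. Its descendants in $\Gamma_{s+i}$ form one source–sink path in a copy of $\Gamma_i$, so they have at most $f_i(1)(2n)^i$ colors. By Claim 5.3, its descendants contribute to (1) at most

$$(2n)^{K-s}\sum_{i=0}^{K}\frac{40}{40+i}=O(\log K)\cdot(2n)^{K-s}.$$

Summing over the founders gives $\mathrm{val}(F)=O(\log K)\cdot|F|$. □

### 5.3 A hard pair system

Let $\Omega$ consist of all $\omega=(z;S_1,\dots,S_K)$ with $z\in U^K$, $S_i\in\mathcal S$, and $z_i\in S_i$ for all $i$. We call $z$ the *point* of $\omega$.

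A *node* of depth $j$ is a sequence $\nu=(S_1,\dots,S_j)$. An element $\omega$ is *under* $\nu$ if its sequence of sets begins with $\nu$. The *box* of $\nu$ is

$$Z_\nu=S_1\times\dots\times S_j\times U^{K-j},\qquad|Z_\nu|=r^jn^{K-j}=n^K/N^j .$$

For $z\in Z_\nu$, let $A(\nu,z)$ be the set of elements under $\nu$ with point $z$. These sets, over all nodes of depth $j$, form the partition $\mathcal P_j$. We also use $\mathcal P_0$, which groups elements by their points.

For each node $\nu$ of depth $j\ge1$ and each ordered pair of distinct $z,z'\in Z_\nu$, put $N^j$ copies of $(j,A(\nu,z),A(\nu,z'))$ in $\Pi$. Given $X\subseteq\Omega$, let $H_\nu$ be the set of $z$ for which $A(\nu,z)$ meets $X$. Then

$$\pi(X)=n^K\sum_\nu\frac{|H_\nu|(|H_\nu|-1)}{|Z_\nu|}. \tag{2}$$

Here and below, sums over nodes range over depths 1 to $K$.

**Lemma 5.4** *If $\psi$ is satisfiable, some nonempty $X$ has $\pi(X)\ge\frac12Kn^K|X|$. Otherwise the pair system is $O(n^K\log^3K)$-sparse.*

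The proof needs two lemmas. The first extends property 3 of Lemma 5.1 to sets that are used unevenly, and measures the unevenness by relative entropy.

**Lemma 5.5** *Let $\psi$ be unsatisfiable. For each $S\in\mathcal S$, let $p_S\ge0$ be a function on $U$ supported on $S$, and suppose that $p=\sum_Sp_S\le1$. Put*

$$\alpha_S=\frac1r\sum_{u}p_S(u),\qquad J=\frac1n\sum_S\sum_{u\in S}p_S(u)\ln\frac{p_S(u)}{\alpha_S}.$$

*Then*

$$\frac1N\sum_S\alpha_S^2\le4\operatorname{Var}p+40J+\frac2K\,\mathbb Ep .$$

**Proof.** Write $Q$ for the left side, and let $\Phi(u)=\sum_{S\ni u}\alpha_S$. A family covers at most $2r$ elements and $p\le1$, so $\alpha$ has sum at most 2 on each family. It follows that $\Phi\le4$ and, by Lemma 5.1, that $Q\le2\operatorname{Var}\Phi+4/K^2$.

We also have $\mathbb E\Phi=\mathbb Ep$ and $Q\le\mathbb E\Phi^2=\operatorname{Var}\Phi+(\mathbb Ep)^2$. The minimum of two numbers is at most their geometric mean, so

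$$Q\le2\operatorname{Var}\Phi+\min\{4/K^2,(\mathbb Ep)^2\}\le2\operatorname{Var}\Phi+\tfrac2K\,\mathbb Ep .$$

By Cauchy–Schwarz,

$$(\Phi(u)-p(u))^2\le2\big(\Phi(u)+p(u)\big)\sum_{S\ni u}\big(\sqrt{p_S(u)}-\sqrt{\alpha_S}\big)^2 .$$

The factor in front of the sum is at most 10. For $a\ge0$ and $b>0$ we have $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$, which follows from $\ln x\le x-1$ at $x=\sqrt{b/a}$. Sets with $\alpha_S=0$ contribute nothing. For the other sets, the linear terms cancel when summed over $u\in S$. Hence $\mathbb E(\Phi-p)^2\le10J$, and $\operatorname{Var}\Phi\le2\operatorname{Var}p+20J$. □

The second lemma handles solutions in which no point is used twice.

**Lemma 5.6** *Let $\psi$ be unsatisfiable, and let $Y\subseteq\Omega$ have pairwise distinct points. Assign to each $\omega\in Y$ a node $\lambda(\omega)$ that it is under, of depth $\mathrm{end}(\omega)\ge1$. For a node $\nu$ of depth $j$, let $y(\nu)$ count the $\omega\in Y$ under $\nu$ with $\mathrm{end}(\omega)\ge j$. Let $y_\lambda$ count the $\omega\in Y$ with $\lambda(\omega)=\lambda$. Then*

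$$\sum_\nu\frac{y(\nu)^2}{|Z_\nu|}\le10|Y|+40\sum_\lambda y_\lambda\ln\frac{|Z_\lambda|}{y_\lambda}.$$

**Proof.** Let $Y_j=\{\omega\in Y:\mathrm{end}(\omega)\ge j\}$. Fix $j$ and a prefix $v\in U^{j-1}$. Let $c(v,u,S)$ count the elements of $Y_j$ whose point begins with $(v,u)$ and whose $j$th set is $S$. Put $c(v,S)=\sum_uc(v,u,S)$.

The functions $p_S(u)=c(v,u,S)/n^{K-j}$ have sum at most 1, because the points are distinct. Apply Lemma 5.5 to them, multiply by $n^{K-j+1}$, and sum over all $v$ and $j$. We evaluate the four resulting terms.

*The left side.* At level $j$ it equals $\sum_{v,S}c(v,S)^2/(rn^{K-j})$. Split $c(v,S)$ into the counts $c(v,\nu)$ of elements under each node $\nu$ of depth $j$ with last set $S$. Then $c(v,S)^2\ge\sum_\nu c(v,\nu)^2$.

For a fixed $\nu$, the counts $c(v,\nu)$ sum to $y(\nu)$, and at most $r^{j-1}$ of them are nonzero. So $\sum_vc(v,\nu)^2\ge y(\nu)^2/r^{j-1}$. The total over all levels is therefore at least $\sum_\nu y(\nu)^2/|Z_\nu|$.

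*The variances.* Let $g_j$ be the indicator function on $U^K$ of the points of $Y_j$, with $g_{K+1}=0$. Let $\mathrm{Av}_j$ average a function over the coordinates after the $j$th. Use the Euclidean norm on functions on $U^K$.

The variances at level $j$ contribute $\|\mathrm{Av}_jg_j\|^2-\|\mathrm{Av}_{j-1}g_j\|^2$. After regrouping, their total is at most

$$\sum_{j=1}^K\big(\|\mathrm{Av}_jg_j\|^2-\|\mathrm{Av}_jg_{j+1}\|^2\big)\le\sum_{j=1}^K2\big(|Y_j|-|Y_{j+1}|\big)=2|Y| .$$

The inequality uses $0\le\mathrm{Av}_jg_{j+1}\le\mathrm{Av}_jg_j\le1$.

*The entropies.* The terms $J$ at level $j$ contribute

$$\sum_{v,u,S}c(v,u,S)\ln\frac{r\,c(v,u,S)}{c(v,S)} .$$

For a prefix $v$ of any length, let $c_\lambda(v)$ count the elements assigned to $\lambda$ whose point begins with $v$. A node $\lambda$ of depth at least $j$ determines the $j$th set. So, by the log-sum inequality, splitting the counts according to $\lambda$ can only increase the displayed sum. It is thus at most

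$$\sum_{\omega\in Y_j}\ln\frac{r\,c_{\lambda(\omega)}(z_1,\dots,z_j)}{c_{\lambda(\omega)}(z_1,\dots,z_{j-1})},$$

where $z$ is the point of $\omega$.

Now sum over $j$. For an element assigned to a node $\lambda$ of depth $k$, the terms telescope to

$$\ln\frac{r^k\,c_\lambda(z_1,\dots,z_k)}{y_\lambda}\le\ln\frac{r^kn^{K-k}}{y_\lambda}=\ln\frac{|Z_\lambda|}{y_\lambda}.$$

The total is at most $\sum_\lambda y_\lambda\ln(|Z_\lambda|/y_\lambda)$.

*The means.* The terms $\mathbb Ep$ contribute $\sum_j|Y_j|\le K|Y|$.

Combining the last three bounds with the coefficients $4$, $40$ and $2/K$ proves the lemma. □

**Proof of Lemma 5.4.** Suppose first that $\psi$ is satisfiable. For each $z\in U^K$, put in $X$ the element in which $S_i$ is the set of the partition that contains $z_i$. Then $|X|=n^K$. At depth $j$ there are $N^j$ nodes with $H_\nu=Z_\nu$. Since $|Z_\nu|\ge2$, each depth contributes at least $n^K/2$ to the sum in (2). This proves the first statement.

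Now let $\psi$ be unsatisfiable and let $X\subseteq\Omega$. By (2) it suffices to show that

$$\sum_\nu\frac{|H_\nu|^2}{|Z_\nu|}=O(\log^3K)\cdot|X| .$$

We split $X$ into sets to which Lemma 5.6 applies. Note that $\sum_\nu|H_\nu|\le K|X|$.

Call a node of positive depth *heavy* if $|H_\nu|\ge|Z_\nu|/K$. The other nodes contribute at most $|X|$ in total. Moreover,

$$\sum_{\nu\text{ heavy}}|Z_\nu|\le K^2|X| . \tag{3}$$

For $\omega\in X$, let $\lambda(\omega)$ be the deepest heavy node that it is under, and let $\mathrm{end}(\omega)$ be its depth. If there is no such node, set $\mathrm{end}(\omega)=0$.

Order $X$ linearly. Let $\mathrm{start}(\omega)$ be the least $j\ge0$ such that $\omega$ is the first element of $X$ in its block of $\mathcal P_j$. This exists because $\mathcal P_K$ consists of singletons. As the partitions are nested, $\omega$ remains first at all larger depths. For a node $\nu$ of depth $j$, therefore,

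$$|H_\nu|=\big|\{\omega\in X\text{ under }\nu:\ \mathrm{start}(\omega)\le j\}\big| .$$

We group the starting times dyadically. For $1\le i\le K$, let $I_i=\{i-2^a,\dots,i-1\}$, where $2^a$ is the largest power of 2 dividing $i$. Put $L=\lfloor\log K\rfloor+1$. Each integer lies in at most $L$ of these intervals. Also, for $1\le j\le K$, the set $\{0,\dots,j-1\}$ is a disjoint union of at most $L$ intervals $I_i$ with $i\le j$. Define

$$X_i=\{\omega\in X:\ \mathrm{start}(\omega)\in I_i,\ \mathrm{end}(\omega)\ge i\}.$$

Then $\sum_i|X_i|\le L|X|$.

For $\nu$ of depth $j$, let $x_i(\nu)$ count the elements of $X_i$ under $\nu$ with $\mathrm{end}(\omega)\ge j$. Let $x_0(\nu)$ count the elements of $X$ under $\nu$ with $\mathrm{start}(\omega)=j$. If $\nu$ is heavy, every element of $X$ under it has $\mathrm{end}(\omega)\ge j$. So $|H_\nu|$ is the sum of $x_0(\nu)$ and at most $L$ of the numbers $x_i(\nu)$ with $1\le i\le j$. Hence

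$$|H_\nu|^2\le(L+1)\Big(x_0(\nu)^2+\sum_{i=1}^jx_i(\nu)^2\Big). \tag{4}$$

Since $x_0(\nu)\le|Z_\nu|$, we have $\sum_\nu x_0(\nu)^2/|Z_\nu|\le\sum_\nu x_0(\nu)\le|X|$.

Fix $i\ge1$, and partition $X_i$ according to the first $i-1$ sets of its elements. Each element of $X_i$ is first in its block of $\mathcal P_{i-1}$, so the points within one part are distinct. Each node of depth at least $i$ has elements of only one part under it. Applying Lemma 5.6 to every part and summing gives

$$\sum_{\nu:\ \mathrm{depth}\ \ge i}\frac{x_i(\nu)^2}{|Z_\nu|}\le10|X_i|+40\sum_{\lambda\text{ heavy}}x_{i,\lambda}\ln\frac{|Z_\lambda|}{x_{i,\lambda}},$$

where $x_{i,\lambda}$ counts the $\omega\in X_i$ with $\lambda(\omega)=\lambda$.

For $x\ge0$ and $Z>0$ we have $x\ln(Z/x)\le3x\ln K+Z/K^3$. Together with (3), this bounds the right side by

$$(10+120\ln K)\,|X_i|+40|X|/K .$$

The sum of these bounds over $i$ is $O(L\log K)\cdot|X|$. By (4), the heavy nodes contribute $O(L^2\log K)\cdot|X|=O(\log^3K)\cdot|X|$. □

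### 5.4 Completing the reduction

**Proof of Theorem 1.1.** Apply the construction of Section 3 to the carrier of Section 5.2 and the pair system of Section 5.3, with $C=K^2n^K$. The instance can be written down in time $m^{O(K\log K)}$, and

$$K\le\log h=O(K\log K\log m).$$

If $\psi$ is satisfiable, Lemmas 5.2 and 5.4 provide $P$ and $X$ with $w(\Gamma)/|P|=K/2$ and $\pi(X)/|X|\ge Kn^K/2$. By Lemma 3.2, there is a junction tree rooted at $o$ of density at most 8.

If $\psi$ is unsatisfiable, the same two lemmas give $\beta_1\beta_2=O(n^K\log^4K)$. By Lemma 3.1, every partial solution has density $\Omega(K^2/\log^4K)$.

An algorithm with ratio $o(K^2/\log^4K)$ for either problem therefore decides whether $\psi$ is satisfiable. It remains to choose $K$.

For part 1, we may assume $\epsilon<1$. Take $K=\lceil(\log m)^{2/\epsilon}\rceil$. Then $\log h=O(K^{1+\epsilon/2}\log K)$, so

$$\log^{2-\epsilon}h=O(K^{2-\epsilon^2/2}\log^2K)=o(K^2/\log^4K).$$

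The reduction, followed by a quasi-polynomial time algorithm, takes time $2^{\mathrm{polylog}\,m}$.

For part 2, fix $\eta>0$ and take $K=\lceil m^{\eta/2}\rceil$. Then $\log h=O(K\log^2K)$ and $\log\log h\ge\log K$, so

$$\frac{\log^2h}{(\log\log h)^8}=O\Big(\frac{K^2}{\log^4K}\Big).$$

The reduction, followed by a polynomial-time algorithm, takes time $2^{O(m^{\eta/2}\log^2m)}$. This is at most $2^{m^\eta}$ for large $m$. □

Corollary 1.3 follows from part 1, Proposition 2.1 and [11, Theorem 1.1].

## 6 Discussion and Future Work

The $O(\log^4h)$ bound of [4] is a product of three terms. They are $O(\log h)$ for the existence of a good junction tree, $O(\log^2h)$ for finding one, and $O(\log h)$ for greedy covering. Theorem 1.1 shows that the exponent of the middle term cannot be lowered. The first term, which is Lemma 6.1 of [4], is tight even when the graph is a tree.

**Proposition 6.1** *There are instances on trees, with non-uniform demands, in which every junction tree has density $\Omega(\log h)\cdot\mathrm{OPT}/h$, where $\mathrm{OPT}$ is the optimum of MC-BB.*

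**Proof.** Take a complete binary tree of height $K$, with leaves indexed by $\{0,1\}^K$. An edge from a vertex of height $j$ to a child has cost 0 and length $K^j$. Attach a terminal to each leaf by an edge of cost $K$ and length 0.

Two terminals form a pair if their indices differ in exactly one bit. The demand is $K^{-j}$, where $j$ is the height of their lowest common ancestor. Then $h=K2^{K-1}$ and $\mathrm{OPT}\le K2^K+4h=6h$.

Consider a junction tree with root $o$, and fix a terminal $x$ at or below $o$. If $o$ is outside the subtree of a pair's lowest common ancestor, the pair uses the edge above that ancestor and pays incremental cost at least $K$.

Otherwise that ancestor is also an ancestor of $x$. Charge the pair to the terminal edge of its end in the child subtree that does not contain $x$. This end determines the ancestor, and hence the pair. So no edge is charged twice, and the density is at least $K$. □

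These are lower bounds on the separate steps. They do not show that the whole algorithm of [4] loses $\log^4h$ on a single instance.

Our main construction uses $K^2$ different ranks, and so its demands are superpolynomial in $h$. We do not know whether a superlogarithmic lower bound holds for polynomially bounded demands. The construction also needs pairs with two ends, so it does not rule out the $O(\log h)$-approximation for den-SS-BB suggested in [4]. Under the assumption of Theorem 1.1, it shows that no such guarantee extends to junction trees. Finally, it would be interesting to close the $(\log\log h)^8$ gap between part 2 of Theorem 1.1 and the upper bound.
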